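# The Hungarian method can be exponentially slower than every simplex path

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Hungarian method with minimal coverings is compared with the simplex algorithm on the dual transportation polyhedron. Suppose that supplies and demands are nondegenerate and that both methods start at the same vertex. If the Hungarian method crosses only faces of dimension at most two, it needs no more steps than the longest simplex path. This fails for faces of dimension three: there are nondegenerate $n\times n$ problems on which every pivot rule stops after two pivots, while the Hungarian method needs at least $2^{n-3}-1$ steps. For infinitely many $n$ there are also nondegenerate $n\times n$ problems on which every pivot rule, from every vertex, stops within $n^6$ pivots, while the Hungarian method, from its usual start, needs $2^{n-O(n/\log n)}$ steps.

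## 1. Introduction

Schmid [10] interpreted the Hungarian method [8, 5] as steepest descent on the polyhedron of the dual transportation problem. A step with covering number $\mu$ crosses a face of dimension $\mu-1$, whereas the simplex algorithm is confined to $\mu=2$. Schmid saw in this larger choice of directions an advantage of the Hungarian method. Results on shortest walks point the same way: the edge diameter of the polyhedron can be $(m-1)(n-1)$ [2], but $m+n-2$ steps suffice if faces may be crossed [3].

Zadeh [11] constructed $n\times n$ problems on which the primal-dual method, like the simplex method with its usual rule, needs about $2^n$ iterations. Polynomial dual network simplex algorithms are also known [9]. Hence the Hungarian method can lose against a carefully designed simplex algorithm. These results leave open the weakest form of Schmid's comparison: is the Hungarian method at least as fast as the *worst* pivot rule on the same problem? We know of no earlier treatment of this question.

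For nondegenerate supplies and demands, the answer is yes if all covering numbers are at most 3 (Section 3). Covering number 4 already permits an exponential number of steps against two pivots (Section 5). With larger covering numbers the method can take exponentially many steps even though the polyhedron contains no long simplex path anywhere (Section 6). The examples have exponentially large supplies, so they say nothing about assignment problems.

The doubling mechanism in Section 4 is Zadeh's, in a layered form close to that of Disser and Skutella [4]. Its polytope is a deformed product in the sense of [7, 1]. The new ingredient is a set of additional nodes, called decoys. A decoy does not influence the Hungarian method while it lies in a separate component of the graph of zeros. At a vertex this graph is connected, so the decoys change the orientation of the edges.

## 2. The Hungarian method

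Let $a_1,\dots,a_m$ and $b_1,\dots,b_n$ be positive with common sum $r$, and let $C=(c_{ij})\ge 0$. We allow rational data, which can be scaled to integers without affecting either algorithm. Let $\mathcal P$ be the polyhedron of all matrices
$$A=(c_{ij}+u_i-w_j)\ge 0. \tag{2.1}$$
The dual transportation problem is to minimize over $\mathcal P$ the function
$$\varphi(A)=\frac1r\sum_{i,j}A_{ij}a_ib_j=\varphi(C)+\sum_i a_iu_i-\sum_j b_jw_j. \tag{2.2}$$
Unlike [10], we do not discard the points with $\varphi(A)>\varphi(C)$.

Rows and columns are called *lines*. For a set $K$ of lines, $g(K)$ is the sum of its $b_j$ minus the sum of its $a_i$. The *zero graph* of $A$ is the bipartite graph on the lines whose edges are the cells with $A_{ij}=0$. The matrix $A$ is *non-isolated* if each line contains a zero.

Let $\mathcal S_A$ be the smallest face containing $A$. It is bounded exactly when $A$ is non-isolated. Indeed, a line without a zero can be increased indefinitely, while a matrix $(u_i-w_j)\ge0$ with a zero in every line vanishes. The dimension of $\mathcal S_A$ is one less than the number of components of the zero graph, cf. [10, Theorem 3.4].

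We call $a,b$ *nondegenerate* if $g(K)\ne0$ for every nonempty proper set $K$ of lines. We call $C$ *nondegenerate* if the zero graph of every vertex is a tree. A problem is nondegenerate if both conditions hold.

A *simplex path* is a path along edges of $\mathcal P$, from vertex to vertex, on which $\varphi$ strictly decreases. For a nondegenerate problem, every run of the simplex algorithm on $\mathcal P$ follows such a path, with one edge per pivot.

A *covering* of $A$ is a matrix $Z=(x_i-y_j)$, with Boolean $x,y$, that is nonnegative on the zeros of $A$. We call the lines with value 1 *raised* and the others *resting*. The covered lines are the raised rows and the resting columns. Their total capacity is $r+\varphi(Z)$, and $-\varphi(Z)$ is the value of $g$ on the set of raised lines. A covering is *minimal* if it minimizes $\varphi(Z)$.

All our cost matrices will be non-isolated, so the method starts at $A=C$. A *step* chooses a minimal covering $Z$ and replaces $A$ by $A+\alpha Z$, with the largest feasible $\alpha$. The method stops when the minimum of $\varphi(Z)$ is zero. Every point on its way is non-isolated [10, proof of Theorem 4.1].

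The zero graph of $A+\beta Z$ is the same for all $0<\beta<\alpha$. We call its components the *components of the step*. Each is entirely raised or entirely resting, and their number is the *covering number*.

Give each step the duration $\alpha$. This defines a point $A(\tau)$ for every $\tau\ge0$, which we keep constant after termination. Its potentials $u,w$ start at zero and grow at rates $x,y$. Put
$$f(\tau)=\min\{\varphi(A):\ A \text{ as in (2.1)},\ 0\le u_i,w_j\le\tau\}. \tag{2.3}$$
This function is convex and piecewise linear.

A *partial plan* for $A$ is a matrix $X\ge0$, supported on the zeros of $A$, with row sums at most $a_i$ and column sums at most $b_j$. A line is *saturated* if its bound is attained. The next lemma is the usual primal-dual argument of [5].

**Lemma 2.1.** *The following statements hold for any choice of minimal coverings.*

(a) *$\varphi(A(\tau))=f(\tau)$. Hence the number of steps is at least the number of different negative slopes of $f$.*

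(b) *If $a,b$ are nondegenerate and some partial plan for $C$ leaves at most $k$ lines unsaturated, then all covering numbers are at most $k$.*

**Proof.** Start with any partial plan for $C$. Before each step, augment it to a maximum partial plan without decreasing any line sum. By the max-flow min-cut theorem, its value is the capacity of a minimal covering. Therefore all covered lines are saturated, and doubly covered cells carry no flow. Thus the plan remains a partial plan throughout the step.

A line that is still unsaturated has never been covered. So $u_i=0$ for unsaturated rows and $w_j=\tau$ for unsaturated columns. Let $\bar a_i,\bar b_j$ be the unused amounts. Any $u',w'$ admitted in (2.3) satisfy
$$\sum b_jw'_j-\sum a_iu'_i=\sum X_{ij}(w'_j-u'_i)+\sum\bar b_jw'_j-\sum\bar a_iu'_i\le\sum X_{ij}c_{ij}+\tau\sum\bar b_j,$$
and equality holds for the current potentials. After termination the current point is optimal on all of $\mathcal P$. This proves (a).

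A component $K$ of a step that contains only saturated lines has $g(K)=0$. This proves (b). ∎

## 3. Covering numbers two and three

**Theorem 3.1.** *Let $a,b$ be nondegenerate, and let the Hungarian method start at a vertex and make $M$ steps. Suppose that each step has only one resting component or only one raised component. Then some simplex path from the same vertex has at least $M$ edges.*

**Proof.** Let $A^0,\dots,A^M$ be the iterates, and put $\mathcal S_t=\mathcal S_{A^t}$. Let $B$ be the midpoint of step $t$. The bounded face $\mathcal F=\mathcal S_B$ contains $\mathcal S_{t-1}$, and it contains $\mathcal S_t$ properly.

A zero of $A^{t-1}$ either lies within a component of the step or joins a raised row to a resting column. Hence changing a single component from raised to resting, or conversely, gives another covering of $A^{t-1}$. Minimality and nondegeneracy imply $g(K)>0$ for raised components and $g(K)<0$ for resting components.

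Suppose that $K_0$ is the only resting component. Describe a point of $\mathcal F$ by the amounts $\pi_1,\dots,\pi_k$ by which the other components are raised relative to $B$, with $K_0$ fixed. If instead $K_0$ is the only raised component, use the amounts by which the others are lowered. In both cases:

1. $\varphi$ is strictly decreasing in every $\pi_l$.
2. Each zero of $A^t$ that is not a zero of $B$ expresses an upper bound on one $\pi_l$.
3. Each zero of $A^{t-1}$ that is not a zero of $B$ expresses a lower bound on one $\pi_l$.

Every nonempty face $\mathcal G$ of $\mathcal F$ is compact and is defined by bounds on the $\pi_l$ and their differences. It is therefore closed under coordinatewise maxima and has a greatest element $v(\mathcal G)$. By 1, this element is the unique minimizer of $\varphi$ on $\mathcal G$. In particular it is a vertex, and it does not depend on the coordinates used.

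An upper bound that is attained in $\mathcal F$ is attained at $v(\mathcal F)$. Thus 2 gives $v(\mathcal F)=v(\mathcal S_t)$.

Now let $\mathcal S_{t-1}\subseteq\mathcal G\subsetneq\mathcal G'\subseteq\mathcal F$ be faces. Some entry vanishes identically on $\mathcal G$ but not on $\mathcal G'$. By 3 it expresses a lower bound, so it does not vanish at $v(\mathcal G')$. Hence $v(\mathcal G)\ne v(\mathcal G')$, and a simplex path with at least one edge leads from $v(\mathcal G)$ to $v(\mathcal G')$ within $\mathcal G'$.

Apply this to a maximal chain of faces from $\mathcal S_{t-1}$ to $\mathcal F$. We obtain a simplex path from $v(\mathcal S_{t-1})$ to $v(\mathcal S_t)$ whose length is at least
$$\dim\mathcal F-\dim\mathcal S_{t-1}\ \ge\ 1+\dim\mathcal S_t-\dim\mathcal S_{t-1}.$$
Since $\mathcal S_0=\{A^0\}$, these paths together have at least $M$ edges. ∎

**Corollary 3.2.** *Let $a,b$ be nondegenerate. A run that starts at a vertex and has all covering numbers at most 3 is no longer than the longest simplex path from that vertex.*

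The first case not covered by Theorem 3.1 is that of two raised and two resting components.

## 4. A family of transportation problems

Fix $d\ge2$. For $0\le k\le d$ we take two nodes $s_k,t_k$, which form *level* $k$. Their potentials $p$ are restricted by
$$\begin{aligned}
p(s_0)-1&\le p(t_0)\le p(s_0)+1,\\
p(t_{k-1})-3^{k-1}&\le p(v)\le p(s_{k-1})+3^{k-1}\qquad(v\in\{s_k,t_k\},\ 1\le k\le d).
\end{aligned}\tag{4.1}$$
Put $D_k=p(s_k)-p(t_k)$. The interval on level $k\ge1$ has length $D_{k-1}+2\cdot3^{k-1}$. By induction $|D_k|\le3^k$, so all these lengths are positive. Moreover,
$$D_{k-1}\ge h_k(D_k),\qquad\text{where } h_k(D)=\max(|D|,3^{k-1})-2\cdot3^{k-1}. \tag{4.2}$$
Define $E_k$ on $[-3^k,3^k]$ by
$$E_0(D)=D,\qquad E_k(D)=2^kD+E_{k-1}(h_k(D)),$$
and put $\tau^*=2\cdot3^{d-1}$.

**Lemma 4.1.** *The function $E_d$ is increasing, and on $[-3^d,-3^{d-1}]$ it has the slopes $1,2,\dots,2^d-1$. Every solution of (4.1) satisfies*
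$$\sum_{k=0}^d2^kD_k\ge E_d(D_d).$$
*For $0\le\tau\le\tau^*$ there are solutions $p^\tau$ that give equality and satisfy $D_d=-3^{d-1}-\tau$ and $0\le p^\tau-p^0\le\tau$.*

**Proof.** On the three thirds of $[-3^k,3^k]$, the function $h_k$ runs down through the domain of $E_{k-1}$, stays constant, and runs up again. By induction, the slopes of $E_k$ on these thirds are
$$1,\dots,2^k-1;\qquad 2^k;\qquad 2^k+1,\dots,2^{k+1}-1.$$
Each $E_k$ is therefore increasing, and the inequality follows from (4.2) by induction.

Put $p^\tau(s_d)=0$ and $p^\tau(t_d)=3^{d-1}+\tau$. Given level $k$, let $\ell$ and $\ell'$ be the smaller and the larger of its two potentials, and set
$$p^\tau(t_{k-1})=\ell+3^{k-1},\qquad p^\tau(s_{k-1})=\max(\ell'-3^{k-1},\ell).$$
Then (4.1) holds, with equality in (4.2). Minima, maxima and translations preserve the property of being nondecreasing and 1-Lipschitz in $\tau$. This gives the last assertion. ∎

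We now add nodes called *decoys*. A decoy $v$ has a rational weight $\gamma_v\ne0$ and two *anchors*, $s\in\{s_0,\dots,s_d\}$ and $t\in\{t_0,\dots,t_d\}$. The weights of all decoys must sum to zero. Writing $\tilde p=p-p^0$, we require
$$\begin{aligned}
\tilde p(t)\le p(v)\le\tilde p(s)+L&\qquad\text{if }\gamma_v>0,\\
\tilde p(t)-L\le p(v)\le\tilde p(s)&\qquad\text{if }\gamma_v<0.
\end{aligned}\tag{4.3}$$
Here $L\ge\tau^*$ is an integer so large that these intervals have positive length for all solutions of (4.1). We put $p^0(v)=0$.

Let $\Pi$ be the polytope defined by (4.1) and (4.3), modulo the addition of a constant to all potentials. Each node other than $s_0$ ranges over an interval of positive length determined by earlier nodes. Thus $\Pi$ is combinatorially a cube. At a vertex, each of these nodes is *low* or *high* in its interval, and it *hangs on* the node that determines that end. This defines a tree with root $s_0$. An edge of $\Pi$ *switches* one node $v$ to its other end. In doing so it translates the set $U(v)$ consisting of $v$ and its descendants.

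Regard an upper bound on $p(v')-p(v)$ as an arc $v\to v'$. At $p^0$ the tight arcs of (4.1) are
$$s_d\to t_{d-1},\qquad s_{d-1}\to t_d,\qquad s_{d-1}\to t_{d-2}\to\dots\to t_0\to s_0\to\dots\to s_{d-2}\to t_{d-1}. \tag{4.4}$$
At the same point, positive decoys are low and negative decoys are high.

The transportation problem is defined as follows.

- Each $s_k$ is a row with supply $2^k$.
- Each $t_k$ is a column with demand $2^k$.
- Each decoy $v$ gives both a row, with supply $1+\max(-\gamma_v,0)$, and a column, with demand $1+\max(\gamma_v,0)$.

The problem is square, and we denote its order by $n$. Put
$$\delta(i,j)=\max_{p\in\Pi}\,(p(j)-p(i)),\qquad A[p]=(\delta(i,j)+p(i)-p(j)),\qquad C=A[p^0].$$
The map $p\mapsto A[p]$ embeds $\Pi$ in $\mathcal P$, and
$$\varphi(A[p])=\text{const}+\sum_k2^kD_k-\sum_v\gamma_vp(v). \tag{4.5}$$

The cell $(i,j)$ is a zero of $A[p]$ exactly when a directed path of tight arcs, possibly empty, leads from $i$ to $j$. Such a path clearly gives a zero. If there is none, one can increase $p(j)-p(i)$ by raising all nodes not reachable from $i$. By (4.4) and the positions of the decoys, the zero graph of $C$ is connected. So $C$ is a vertex of $\mathcal P$.

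**Lemma 4.2.** *If $(\delta(i,j)+u_i-w_j)$ is nonnegative and non-isolated, then $u$ and $w$ are restrictions of one solution $p$ of (4.1) and (4.3). In particular, every bounded face of $\mathcal P$ is a face of $\Pi$.*

**Proof.** Put $p(v)=\min_i(u_i+\delta(i,v))$, where $i$ runs over the rows. By the triangle inequality for $\delta$, this is a solution. It satisfies $p(i)\le u_i$ on the rows and $p(j)\ge w_j$ on the columns. At a zero $(i,j)$ we get
$$\delta(i,j)\ge p(j)-p(i)\ge w_j-u_i=\delta(i,j),$$
so $p(i)=u_i$ and $p(j)=w_j$. Every line contains a zero, which proves the first assertion. The second follows because $\Pi\subseteq\mathcal P$. ∎

The matrix $C$ may be degenerate. We need a perturbation that removes the degeneracy without creating long simplex paths.

Call $t_k\to t_{k-1}$, $t_0\to s_0$ and $s_{k-1}\to s_k$ the *spine arcs*, and give them length 1. Give all other arcs different rational lengths in $(0,\frac12)$. A path from $i$ to $j$ that is tight at one maximizer of $p(j)-p(i)$ is tight at all of them. It is unique, because the tight arcs at a vertex form a tree. Let $\omega_{ij}$ be the square of its length, and let $\mathcal P_\varepsilon$ be the polyhedron of the cost matrix $C+\varepsilon(\omega_{ij})$.

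**Lemma 4.3.** *For small $\varepsilon>0$ this cost matrix is nondegenerate. Moreover, the following holds for any supplies and demands. If every decreasing edge path of $\Pi$ has at most $N$ vertices, then every simplex path of $\mathcal P_\varepsilon$ has at most $n^2N$ vertices.*

**Proof.** For a spanning tree $T$ on the lines, let $A_T(\varepsilon)$ be the matrix that vanishes on $T$ and arises from the perturbed costs by adding constants to lines. Choose $\varepsilon$ so small that, for every $T$, the nonzero entries of $A_T(0)$ keep their signs.

If $A_T(\varepsilon)$ is feasible, then $A_T(0)$ is a vertex of $\mathcal P$. Hence $A_T(0)=A[p]$ for a vertex $p$ of $\Pi$, which we call the *limit*. The zero graph $H$ of $A[p]$ contains that of $A_T(\varepsilon)$. On $H$, the entries of $A_T(\varepsilon)$ have the form $\varepsilon(\omega_{ij}+u_i-w_j)$.

*The graph $H$.* The tight spine arcs at $p$ divide the nodes $s_k,t_k$ into directed paths, possibly trivial, which we call spines. Every other tight arc is of one of two kinds.

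- It leads from a low $s_k$ or a low decoy into a spine. Then no tight arc enters its tail.
- It leads from a spine to a high $t_k$ or a high decoy. Then no tight arc leaves its head.

Extend each spine by the arcs of the first kind that enter it and the arcs of the second kind that leave it. These extended spines are edge-disjoint subtrees of the tree of tight arcs. Every nonempty directed path of tight arcs lies in exactly one of them.

Let $H_\Sigma$ be the graph formed by the cells whose nonempty paths lie in the extended spine $\Sigma$. The remaining cells of $H$ are the diagonal cells of the decoys, and each of these is a pendant edge. Since the $\Sigma$ are edge-disjoint subtrees of a tree, each cycle of $H$ lies in one $H_\Sigma$.

Place the spine of $\Sigma$ at consecutive integers of the real line, in the direction of its arcs. Place the tail of each entering arc to the left of its head, and the head of each leaving arc to the right of its tail, at the distance given by the arc's length. Identify the lines of $H_\Sigma$ with their positions, which are all different. Then $(i,j)\in H_\Sigma$ exactly when $i<j$, and in that case $\omega_{ij}=(j-i)^2$. In particular, $H_\Sigma$ is connected if it is nonempty.

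*Nondegeneracy.* Suppose that $(i,j')$ and $(i',j)$ are zeros of $A_T(\varepsilon)$ in $H_\Sigma$, with $i<i'$ and $j<j'$. Then $(i,j)$ and $(i',j')$ also belong to $H_\Sigma$. Their entries sum to $-2\varepsilon(i'-i)(j'-j)<0$, which is impossible.

Hence the zeros in $H_\Sigma$ form a chain in the product order, and so contain no cycle. The zero graph of $A_T(\varepsilon)$ is therefore $T$. Its restriction to $H_\Sigma$ is a spanning tree of $H_\Sigma$. It is thus a staircase from the first row and column to the last row and column, as in Hoffman's north-west corner rule [6].

*Pivots that change the limit.* Let a pivot lead from $T$ to $T'$. Both limits vanish on the forest $T\cap T'$, which has two components. If the limits differ, they are the ends of an edge of $\mathcal P$ that has the same direction as the pivot. By Lemma 4.2, this is a decreasing edge of $\Pi$.

*Pivots that keep the limit.* Such a pivot changes one cell of one staircase. It therefore exchanges $(i,j')$ and $(i',j)$, where $i'$ is the row after $i$ and $j'$ is the column after $j$ in $H_\Sigma$.

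One component of $T\cap T'$ consists of the rows up to $i$ and the columns up to $j$ of $H_\Sigma$, together with all lines connected to them by cells of $H$ outside $H_\Sigma$. This set does not depend on $T$. So only one of the two directions of the exchange decreases $\varphi$.

The exchange reverses the order in which the staircase leaves row $i$ and column $j$, and no other exchange affects this order. Hence it occurs at most once while the limit stays fixed. It is determined by the cell $(i,j)$, which is not the last cell of its staircase. Thus fewer than $n^2$ consecutive pivots keep the limit, and the lemma follows. ∎

The zero graph of $C$ is connected. Hence the system $\omega_{ij}+u_i-w_j\ge0$, taken over the zeros of $C$, has a vertex modulo constants. A spanning tree $T$ of its tight cells gives a vertex $C_\varepsilon=A_T(\varepsilon)$ of $\mathcal P_\varepsilon$ that tends to $C$ as $\varepsilon\to0$.

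By a *perturbed problem* we mean the problem with cost matrix $C_\varepsilon$ and with nondegenerate rational supplies and demands close to those above. Here $\varepsilon$ is rational, and both changes are taken sufficiently small. This problem is nondegenerate, its polyhedron is $\mathcal P_\varepsilon$, and the Hungarian method starts at the vertex $C_\varepsilon$.

**Lemma 4.4.** *For any choice of decoys, the Hungarian method makes at least $2^d-1$ steps on a perturbed problem.*

**Proof.** Consider first the unperturbed problem, and let $0\le\tau\le\tau^*$. By Lemma 4.2, $A(\tau)=A[p]$ with $0\le p-p^0\le\tau$. In particular $D_d\ge-3^{d-1}-\tau$. Lemma 2.1(a), Lemma 4.1 and (4.5) give
$$f(\tau)\ge\text{const}+E_d(-3^{d-1}-\tau)-\tau\sum_{\gamma_v>0}\gamma_v,$$
with the constant of (4.5). Now extend $p^\tau$ by the value $\tau$ on positive decoys and $0$ on negative decoys. This point satisfies (4.3) and shows that equality holds. Thus $f$ has at least $2^d-1$ different negative slopes.

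For fixed $\tau$, the value $f(\tau)$ depends continuously on $a$, $b$ and $C\ge0$, since it is the value of a feasible, bounded linear program with a fixed constraint matrix. When convex functions converge pointwise, their slopes converge at the interior points of each linear piece of the limit. Hence a small perturbation retains at least $2^d-1$ different negative slopes, and Lemma 2.1(a) applies. ∎

## 5. Covering number four

**Theorem 5.1.** *For every $n\ge5$ there is a nondegenerate $n\times n$ problem whose cost matrix is a vertex and which has the following properties.*

(a) *From this vertex, the simplex algorithm makes exactly two pivots under every pivot rule.*

(b) *From the same vertex, the Hungarian method makes at least $2^{n-3}-1$ steps, all with covering number at most 4.*

**Proof.** Put $d=n-3$, $e=d-1$ and $\Lambda=2^d-\frac12$. Take a decoy $v^+$ of weight $\Lambda$ with anchors $s_d,t_e$, and a decoy $v^-$ of weight $-\Lambda$ with anchors $s_e,t_d$.

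Consider the four vertices of $\Pi$ obtained from $p^0$ by switching any subset of the two decoys. By (4.4), their zero graphs are spanning trees. For each tree $T$, the table gives the basic solution $X$, that is, the matrix supported on $T$ with row sums $a$ and column sums $b$. A dash marks a cell outside the tree.

| Part | Cells | Initially | After its decoy has switched |
|---|---|---|---|
| common | $(s_e,t_k)$, $(s_k,t_e)$ for $k<e$ | $2^k$ | unchanged |
| common | $(s_e,t_e)$ | $1/2$ | unchanged |
| $v^+$ | $(s_d,t_e)$ | $2^d$ | $1/2$ |
| $v^+$ | $(v^+,v^+)$ | $\Lambda+1$ | $1$ |
| $v^+$ | $(v^+,t_e)$ | $-\Lambda$ | – |
| $v^+$ | $(s_d,v^+)$ | – | $\Lambda$ |
| $v^-$ | $(s_e,t_d)$ | $2^d$ | $1/2$ |
| $v^-$ | $(v^-,v^-)$ | $\Lambda+1$ | $1$ |
| $v^-$ | $(s_e,v^-)$ | $-\Lambda$ | – |
| $v^-$ | $(v^-,t_d)$ | – | $\Lambda$ |

Pass to a perturbed problem. The four trees still define vertices $A_T$, and the entries of the table keep their signs. By (2.2), every feasible $A$ satisfies
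$$\varphi(A)-\varphi(A_T)=\sum_{(i,j)\in T}X_{ij}A_{ij}. \tag{5.1}$$
Hence the decreasing edges at $A_T$ are those that release a cell with $X_{ij}<0$. Each of them switches a decoy that has not yet been switched. This proves (a).

The number of steps in (b) is given by Lemma 4.4. To bound the covering numbers, we build a partial plan on the initial tree.

1. Saturate $s_k$ and $t_k$ for $k<e$, using the cells $(s_k,t_e)$ and $(s_e,t_k)$.
2. About one unit remains at each of $s_e$ and $t_e$. Saturate these lines using $(s_e,t_d)$ and $(s_d,t_e)$.
3. Saturate row $v^+$ and column $v^-$ on their diagonal cells.

Only the rows $s_d,v^-$ and the columns $t_d,v^+$ remain unsaturated. Lemma 2.1(b) completes the proof. ∎

**Remark 5.2.** Neither the covering number 4 nor the two pivots can be reduced. The first claim is Corollary 3.2. For the second, suppose that in a nondegenerate problem every pivot rule stops after one pivot. The optimum is unique, so exactly one $X_{ij}$ is negative at the starting vertex. A covering takes only the values 0 and 1 on the tree. By (5.1), the minimal covering is the direction of the one decreasing edge, and the Hungarian method also stops after one step.

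## 6. Simplex paths from all vertices

Theorem 5.1 controls the simplex paths from one vertex. With more decoys we can control all of them.

**Theorem 6.1.** *Let $k,q$ be positive integers with $kq\ge2$, and put $n=(k+1)q+2$. There is a nondegenerate $n\times n$ problem with the following properties.*

(a) *From every vertex and under every pivot rule, the simplex algorithm makes fewer than $2^kn^5$ pivots.*

(b) *The Hungarian method, started at the cost matrix, which is a vertex, makes at least $2^{kq}-1$ steps.*

**Proof.** Put $d=kq$ and $\Lambda=2^{d+2}$. For $1\le l\le q$ take a decoy $v_l$ of weight $\Lambda$ with anchors $s_{lk},t_{lk}$. Take one more decoy $v_0$, of weight $-q\Lambda$, with anchors $s_0,t_0$. We use a perturbed problem, so (b) is Lemma 4.4. By Lemma 4.3 it remains to show that a decreasing edge path of $\Pi$ has at most $2^kn^3$ vertices.

*Signs.* Give $s_i$ the weight $-2^i$ and $t_i$ the weight $2^i$. At a vertex of $\Pi$, the *sign* of a node $v$ is the sign of the total weight of $U(v)$. By (4.5), on a decreasing path a positive node can only switch from low to high, and a negative node only from high to low. A decoy has the sign of its weight.

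Let $v$ be on a level $i\ge1$. Then $v_0\notin U(v)$. If $U(v)$ contains a decoy, then $v$ is positive, by the choice of $\Lambda$. Otherwise $U(v)$ contains at most one node of each level, since it would contain $v_q$ if it contained both. In that case $v$ has the sign of the weight of the node of greatest level in $U(v)$.

None of these total weights is zero, so the signs survive the perturbation. We shall not use the sign of $t_0$.

*Main switches.* On each level $i$ with $(l-1)k<i\le lk$, call the ancestor of $v_l$ the *main node*. Main nodes are positive. For each $l\ge1$, list the positions of $v_l$ and of these $k$ ancestors, in order of decreasing level, writing 0 for low and 1 for high.

This word changes only when one of the listed nodes switches. Then a 0 becomes a 1 and all earlier letters are unchanged, so the word increases lexicographically. Including $v_0$, the decoys and the main nodes therefore make at most
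$$q(2^{k+1}-1)+1\le q\,2^{k+1}$$
switches. These cut the path into at most $q\,2^{k+1}+1$ *periods*.

*Switches within a period.* During a period the main nodes and their positions are fixed. Let $z_i$ be the other node of level $i$, for $1\le i\le d$. No decoy hangs on it. We claim that its sign changes at most $d-i$ times in the period.

The node $z_d$ has no descendants, so its sign is constant. Let $i<d$. If the main node of level $i+1$ hangs on $z_i$, then $z_i$ is positive throughout. Otherwise $z_i$ has the sign of $z_{i+1}$ when $z_{i+1}$ hangs on it, and the sign of its own weight at all other times.

In this remaining case, suppose that $z_i=t_i$. Then $z_i$ is negative exactly when $z_{i+1}$ is negative and low. A low node stays low as long as it stays negative. So $z_i$ is negative on a final segment, possibly empty, of each maximal interval on which $z_{i+1}$ is negative, and at no other time. Its sign therefore changes at most once more often than that of $z_{i+1}$. For $z_i=s_i$ the same argument applies with "positive" and "high". The claim follows by downward induction.

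Between two switches of a node its sign must change. Hence the nodes $z_i$ together make at most $d(d+1)/2$ switches in a period.

*The total.* The number of switches of nodes other than $t_0$ is at most
$$(q\,2^{k+1}+1)\left(\frac{d(d+1)}2+1\right)-1.$$
Two switches of $t_0$ cannot be consecutive, since the second would undo the first. The number of vertices on the path is therefore at most
$$(q\,2^{k+1}+1)(d^2+d+2)\le2^kn^3,$$
where we have used $n\ge2q+2$ and $n\ge d+3$. ∎

**Corollary 6.2.** *For infinitely many $n$ there is a nondegenerate $n\times n$ problem in which every simplex path has fewer than $n^6$ edges, while the Hungarian method, started at the cost matrix, makes at least $2^{n-O(n/\log n)}$ steps.*

**Proof.** Take $q=2^k$ in Theorem 6.1. Then $2^k\le n$, $kq=n-q-2$ and $q=O(n/\log n)$. ∎

Thus the Hungarian method retains the exponential growth rate of Zadeh's examples on problems where no pivot rule can be slow. We have not tried to minimize the exponent 6. We do not know whether an exponential gap of the kind in Theorem 6.1 is possible with bounded covering numbers.
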